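\documentclass[10pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\N}{\mathbb N}
\newcommand{\B}{\mathbb B}
\newcommand{\one}{\mathbf 1}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cT}{\mathcal T}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\rec}{rec}
\DeclareMathOperator{\intt}{int}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{question}{Question}
\numberwithin{equation}{section}

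\title{Halfspace closures of convex sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Basu and Jiang proved that the two-halfspace closure of a rational polyhedron is a rational polyhedron. We extend this theorem in two directions. First, the conclusion holds for the sum of any compact convex set and any rational polyhedral cone. In particular, the two-halfspace closure of every compact convex set is a rational polytope. Second, we show that the extensions to arbitrary $k$ conjectured by Basu and Jiang hold generically. For every rational matrix $A$ and all $b$ outside a closed set of measure zero, the closure of $\{x:Ax\le b\}$ obtained from $k$-dimensional projections is a rational polyhedron. If $A$ defines polytopes, the same is true of the $k$-halfspace closure.
\end{abstract}

\section{Closures from simple relaxations}

The integer hull $K_I:=\conv(K\cap\Z^n)$ of a convex set $K\subseteq\R^n$ can be approached through relaxations of $K$ whose integer hulls are well understood. The oldest example is the {\it Chv\'atal-Gomory (CG) closure}~\cite{chvatal}, the intersection of the sets $H_I$ over all rational halfspaces $H\supseteq K$. Schrijver~\cite{schrijver80} showed that this closure is a rational polyhedron whenever $K$ is one, and asked what happens for irrational polytopes. The question was settled three decades later by Dunkel and Schulz~\cite{DS} and, for all compact convex sets, by Dadush, Dey and Vielma~\cite{DDV}; see also Braun and Pokutta~\cite{BP}. Zhu~\cite{zhu} unified these results using the following class of sets.

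\begin{definition}
A set $K\subseteq\R^n$ is {\it rationally decomposable} if $K=B+C$, where $B$ is a nonempty compact convex set and $C$ is a rational polyhedral cone. In this case $C$ is the recession cone $\rec(K)$.
\end{definition}

\begin{theorem}[{\cite[Theorem 2]{zhu}}]\label{thm:CG}
The CG closure of a rationally decomposable set is defined by finitely many CG cuts.
\end{theorem}

\paragraph{Two halfspaces.} Basu and Jiang~\cite{BJ} proposed two hierarchies that begin with the CG closure. Their definitions apply to any convex set. A {\it lattice subspace} is a linear subspace spanned by integer vectors, and $\cL_k$ is the set of lattice subspaces of $\R^n$ of dimension $k$. For convenience, $\emptyset$ and $\R^n$ count as rational halfspaces.

\begin{definition}
For $K\subseteq\R^n$ and a lattice subspace $L$, put
$$K^L:=K\cap(\Z^n+L^\perp)=\{x\in K:\langle a,x\rangle\in\Z\text{ for all }a\in L\cap\Z^n\}$$
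and $K[L]:=\conv(K^L)+L^\perp$. A {\it $k$-relaxation} of $K$ is an intersection of $k$ rational halfspaces containing $K$. The {\it $k$-halfspace closure} and, for $1\le k\le n$, the {\it $k$-dimensional projection closure} of a convex set $K$ are
$$\cH_k(K):=\bigcap_{Q\text{ a $k$-relaxation of }K}Q_I,\qquad \cP_k(K):=\bigcap_{L\in\cL_k}K[L].$$
The {\it two-halfspace closure} is $\cT(K):=\cH_2(K)$. A closure is {\it finitely generated} if finitely many terms of its defining intersection suffice.
\end{definition}

Thus $K[L]$ is obtained by projecting $K$ and $\Z^n$ onto $L$, taking the lattice hull there, and lifting back to $\R^n$. The main theorem of~\cite{BJ} states that $\cT(P)$, which equals $\cP_2(P)$, is a rational polyhedron for every rational polyhedron $P$. It raises two questions.
\begin{enumerate}
\item Is it necessary to start from a rational polyhedron?
\item How much of the theorem survives for $k\ge3$?
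\end{enumerate}

Our first result answers Question 1. The two-halfspace closure is polyhedral in the full generality of Theorem~\ref{thm:CG}.

\begin{theorem}\label{thm:two}
If $K$ is rationally decomposable, then $\cT(K)$ is finitely generated, and hence is a rational polyhedron. In particular, the two-halfspace closure of every compact convex set is a rational polytope.
\end{theorem}

This leads to an exact criterion, which covers all polyhedra with real data.

\begin{corollary}\label{cor:criterion}
Let $K=B+C_0$, where $B$ is nonempty, compact and convex, and $C_0$ is any closed convex cone. Let $C$ be the intersection of all rational halfspaces of the form $\{x:\langle a,x\rangle\le0\}$ that contain $C_0$. Then $\cT(K)$ is a rational polyhedron if and only if $\cT(K)=\emptyset$ or $C$ is a rational polyhedral cone.
\end{corollary}

\paragraph{More than two halfspaces.} Conjectures 1 and 3 of~\cite{BJ} assert that $\cH_k(P)$ and $\cP_k(P)$ are rational polyhedra for every $k$ and every rational polyhedron $P$. Our second result gives these conclusions after an arbitrarily small enlargement of $P$, assuming in the case of $\cH_k$ that $P$ is bounded. Let $\B$ be the closed Euclidean unit ball and $\one$ the all-ones vector. For a fixed $m\times n$ matrix $A$, write $P(b):=\{x\in\R^n:Ax\le b\}$.

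\begin{theorem}\label{thm:k}
Fix $k\ge1$.
\begin{enumerate}
\item Let $K\subseteq\R^n$ be rationally decomposable, with $n\ge k$. There is $\varepsilon>0$ with the following property. If $K'$ is rationally decomposable and $K+\delta\B\subseteq K'\subseteq K+\varepsilon\B$ for some $\delta>0$, then $\cP_k(K')$ is a finitely generated rational polyhedron.
\item Let $A\in\R^{m\times n}$ satisfy $P(0)=\{0\}$, and let $b\in\R^m$. For all but countably many $s\in\R$, the closure $\cH_k(P(b+s\one))$ is a finitely generated rational polytope.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:generic}
Fix $1\le k\le n$.
\begin{enumerate}
\item For every rational $m\times n$ matrix $A$ there is a closed set $Z\subseteq\R^m$ of measure zero such that, for all $b\notin Z$, $\cP_k(P(b))$ is a rational polyhedron and, if $P(0)=\{0\}$, so is $\cH_k(P(b))$.
\item In the space of nonempty compact convex subsets of $\R^n$ with the Hausdorff metric, both $\cH_k(K)$ and $\cP_k(K)$ are rational polytopes for all $K$ in an open dense set.
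\end{enumerate}
\end{corollary}

Because $Z$ is closed, part 1 also says something about rational data. Among the vectors $b\in\frac1N\Z^m$ in a fixed cube, the proportion lying in $Z$ tends to zero as $N\to\infty$. We make no claim about the right-hand sides in $Z$.

\paragraph{The role of the split closure.} The proof in~\cite{BJ} describes $\cT(P)$ as the split closure of $P$ together with some CG cuts of that closure. It then relies on the polyhedrality of the split closure~\cite{CKS}. This route is not available for convex sets, since the split closure of a strictly convex body need not be a polyhedron~\cite{DDVsplit}. We work instead with the CG cuts of the individual split disjunctions, and prove a finiteness statement for all of them together (Proposition~\ref{prop:family}). The same proposition underlies part 1 of Theorem~\ref{thm:k}. Part 2 needs a separate argument, because infinitely many $k$-relaxations can share one lineality space.

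\paragraph{Related closures and techniques.} Keller~\cite{keller} studies closures of polyhedra closely related to $\cP_k$, as well as classes of cuts lying between consecutive levels. Our auxiliary closures $\cR_j$ are of this intermediate kind. They use CG cuts of the sets $\conv(K^L)$, which define the lattice closures of Dash, G\"unl\"uk and Mor\'an~\cite{DGM}. These cuts can also be viewed as verification cuts in the sense of Dey and Pokutta~\cite{DP}. Dickson's lemma is a standard tool for finite generation~\cite{ACL,averkov,zhu}. The device of averaging Kronecker approximations so that their errors cancel comes from~\cite{DDV,BP}, and treating a large inequality one order of magnitude at a time is in the spirit of Frank and Tardos~\cite{FT}.

\section{Proofs of Theorem~\ref{thm:two} and Corollary~\ref{cor:criterion}}

Let $\cA\cong\R^{n+1}$ be the space of affine functions on $\R^n$, and let $\cA_\Z\cong\Z^{n+1}$ consist of those with integer coefficients. We write $\bar f$ for the linear part of $f\in\cA$, and $\{f\le0\}$ for $\{x:f(x)\le0\}$. For an affine subspace $W$, let $\|f\|_W$ be the maximum of $|f|$ on a fixed affine basis of $W$. We allow $W=\emptyset$, with $\|f\|_\emptyset=0$ and $\dim\emptyset=-1$.

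Two standard facts from~\cite{schrijver86} are used throughout. First, the integer hull of a rational polyhedron $Q$ is a rational polyhedron, and its recession cone is $\rec(Q)$ if it is nonempty. Second, if $U$ is a lattice subspace, then a bounded set meets only finitely many translates $z+U$ with $z\in\Z^n$. In particular, $\Z^n+U$ is closed. We also need two forms of Kronecker's theorem; the second is the one used in~\cite{BP}.

\begin{lemma}\label{lem:kronecker}
\begin{enumerate}
\item Let $E\subseteq\R^d$ be a convex cone and $U$ the smallest lattice subspace containing $E$. Then $(U\cap\Z^d)-E$ is dense in $U$. If $E=\R_+r$, then $\{u-Mr:u\in U\cap\Z^d,\ M\ge M_0\}$ is dense in $U$ for every $M_0$.
\item Let $\theta\in\R^d$ and let $O$ be a neighborhood of $0$. There are finitely many positive integers $s_l$, vectors $e_l\in O$ and reals $\alpha_l>0$ such that $s_l\theta-e_l\in\Z^d$, $\sum_l\alpha_l=1$ and $\sum_l\alpha_le_l=0$.
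\end{enumerate}
\end{lemma}

\begin{proof}
A nonempty closed subsemigroup of $\R^d/\Z^d$ is a subgroup. It is therefore a finite union of cosets of the image of a lattice subspace $V$. For part 1, apply this to the closure of the image of $E$. Connectedness gives $E\subseteq V\subseteq U$, so $V=U$. The statement about rays follows by translation. For part 2, apply it to the closure of the image of $\{\theta,2\theta,\dots\}$. The vectors $s\theta-z$, with $s\ge 1$ and $z$ integral, contain a dense subset of $V$. Hence $0$ is a convex combination of those lying in $O$.
\end{proof}

\begin{definition}
Let $\cF\subseteq\cA_\Z$. An {\it $\cF$-polyhedron} is a set defined by finitely many inequalities $f\le0$ with $f\in\cF$. A sequence $(f_i)$ in $\cF$ is {\it bad} if, for every $\cF$-polyhedron $R$, only finitely many indices $i$ satisfy $R\subseteq\{f_i\le0\}$.
\end{definition}

A subsequence of a bad sequence is bad. If $\bigcap_{f\in\cF}\{f\le0\}$ is not an $\cF$-polyhedron, then a bad sequence exists: enumerate $\cF$, and choose $f_i$ so that $f_i\le0$ is not implied by the first $i$ members.

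The next result says that the CG cuts of any uniformly bounded family of sets are implied by finitely many of them.

\begin{prop}\label{prop:family}
Let $C$ be the cone generated by $r_1,\dots,r_p\in\Z^n$, and let $\mathcal X$ be a nonempty family of subsets of a bounded set in $\R^n$. Put
$$\cF:=\{f\in\cA_\Z:\ \bar f\le0\text{ on }C,\text{ and }f<1\text{ on some }X\in\mathcal X\}.$$
Then $\bigcap_{f\in\cF}\{f\le0\}$ is an $\cF$-polyhedron.
\end{prop}

\begin{proof}
Suppose not. Then bad sequences exist and every $\cF$-polyhedron is nonempty. Let $Y$ be an integral cube containing all members of $\mathcal X$. The set $Y+C$ is an $\cF$-polyhedron. Every $\cF$-polyhedron $R\subseteq Y+C$ has recession cone $C$, so $R=\conv(V)+C$ for a finite set $V$ of rational points.

Consider triples consisting of a bad sequence $(f_i)$, an $\cF$-polyhedron $R\subseteq Y+C$ and a rational affine subspace $W$ such that, with $m_i:=1+\|f_i\|_W$,
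\begin{equation}\label{eq:scale}
f_i(x)/m_i\to-\infty\qquad\text{for every }x\in R\setminus W.
\end{equation}
Such triples exist, since we may take $W=\R^n$. Choose one with $\dim W$ minimal. After passing to a subsequence, $(m_i)$ is bounded or tends to infinity.

\medskip\noindent{\bf Case 1: $(m_i)$ is bounded.} Write $R=\conv(V)+C$ as above. For each $v\in V$, the numbers $f_i(v)$ have a common denominator. They are also bounded above, by the case assumption if $v\in W$ and by~\eqref{eq:scale} otherwise. The numbers $\bar f_i(r_j)$ are nonpositive integers. As in Dickson's lemma, we can pass to a subsequence along which each of these finitely many sequences is nonincreasing. Then $f_i\le f_1$ on $R$ for all $i$. So every $f_i\le0$ is valid for the $\cF$-polyhedron $R\cap\{f_1\le0\}$, a contradiction.

\medskip\noindent{\bf Case 2: $m_i\to\infty$.} Put $h_i:=(f_i-1)/m_i$. Then $\bar h_i\le0$ on $C$, $h_i<0$ on some $X_i\in\mathcal X$, and $\|h_i\|_W\to1$. Pass to a subsequence such that $h_i|_W$ converges to a nonzero affine function $h$ on $W$, and $h_i$ converges modulo $\cA_\Z$ to some $\theta\in\cA$. Apply part 2 of Lemma~\ref{lem:kronecker} to $\theta$ and the open set
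$$O:=\{e\in\cA:\ |e|<1\text{ on }Y,\ \ |\bar e(r_j)|<1\text{ for all }j\}.$$
With the resulting $s_l,e_l,\alpha_l$, we can write
$$s_lh_i=g_{l,i}+e_{l,i},\qquad g_{l,i}\in\cA_\Z,\qquad e_{l,i}\to e_l\ \text{ as }i\to\infty.$$
For large $i$ we have $e_{l,i}\in O$. Then $g_{l,i}<1$ on $X_i$, and each $\bar g_{l,i}(r_j)$ is an integer smaller than $1$. Hence $g_{l,i}\in\cF$.

Since $W$ is rational, the restrictions to $W$ of the functions in $\cA_\Z$ form a discrete group. The convergent sequence $(g_{l,i}|_W)_i$ is therefore eventually equal to its limit $s_lh-e_l|_W$. Fix a large $i$ and put $g_l:=g_{l,i}$. Then
\begin{equation}\label{eq:cancel}
\sum_l\alpha_lg_l=\Big(\sum_l\alpha_ls_l\Big)h\qquad\text{on }W.
\end{equation}
Define
$$R':=R\cap\bigcap_l\{g_l\le0\},\qquad W':=W\cap\bigcap_l\{g_l=0\}.$$
By~\eqref{eq:cancel}, $h$ vanishes on the rational affine subspace $W'$. Thus $\dim W'<\dim W$, and $m_i':=1+\|f_i\|_{W'}$ satisfies $m_i'/m_i\to0$. Let $x\in R'\setminus W'$. If $x\in W$, then $f_i(x)/m_i\to h(x)$, which is negative by~\eqref{eq:cancel}. If $x\notin W$, then~\eqref{eq:scale} applies. In both cases $f_i(x)/m_i'\to-\infty$. This contradicts the minimality of $\dim W$.
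\end{proof}

We apply the proposition to the sets $K^L$. Let $K=B+C$ be rationally decomposable, with $C$ generated by $r_1,\dots,r_p\in\Z^n$. Put $\Pi:=\sum_j[0,1]r_j$ and $\Gamma:=\sum_j\Z_+r_j$. Since $C=\Pi+\Gamma$ and $\Gamma\subseteq\Z^n$, every lattice subspace $L$ satisfies
\begin{equation}\label{eq:periodic}
K^L=(B+\Pi)^L+\Gamma,\qquad \conv(K^L)=\conv\big((B+\Pi)^L\big)+C.
\end{equation}

\begin{definition}
For $j\ge0$, let $\cF_j(K)$ be the set of $f\in\cA_\Z$ such that $\bar f\le0$ on $\rec(K)$ and $f<1$ on $K^L$ for some lattice subspace $L$ with $\dim L\le j$. Put $\cR_j(K):=\bigcap_{f\in\cF_j(K)}\{f\le0\}$.
\end{definition}

\begin{lemma}\label{lem:R}
Let $K$ be rationally decomposable and $j\ge0$.
\begin{enumerate}
\item There are $f_1,\dots,f_N\in\cF_j(K)$, lattice subspaces $L_1,\dots,L_N$ of dimension at most $j$, and $\varepsilon>0$ such that $\cR_j(K)=\bigcap_i\{f_i\le0\}$ and $f_i<1$ on $(K+\varepsilon\B)^{L_i}$ for each $i$.
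\item $\cR_j(K)\subseteq\conv(K^L)$ for every lattice subspace $L$ with $\dim L\le j$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. Suppose $\bar f\le0$ on $C$. By~\eqref{eq:periodic}, $f<1$ on $K^L$ if and only if $f<1$ on $(B+\Pi)^L$. Proposition~\ref{prop:family}, applied to the sets $(B+\Pi)^L$ with $\dim L\le j$, gives the $f_i$ and $L_i$. The compact set $B+\Pi$ misses each of the closed sets $\{f_i\ge1\}\cap(\Z^n+L_i^\perp)$. So does $B+\Pi+\varepsilon\B$ for small $\varepsilon>0$. Now apply~\eqref{eq:periodic} to $K+\varepsilon\B$.

2. If $K^L=\emptyset$, then the constant function $1$ lies in $\cF_j(K)$. Otherwise, by~\eqref{eq:periodic} and compactness, $\conv(K^L)$ is the intersection of the polyhedra $B'+C$ over all rational polytopes $B'\supseteq(B+\Pi)^L$. Each of these is an $\cF_j(K)$-polyhedron.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Let $Q$ be a $2$-relaxation of $K$. Then $\cF_1(Q)\subseteq\cF_1(K)$, and $\cR_1(Q)\subseteq Q_I$ by Lemma~\ref{lem:planar} in the Appendix. Hence $\cR_1(K)\subseteq\cT(K)$.

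Take $f_i$, $L_i$ and $\varepsilon$ from Lemma~\ref{lem:R} with $j=1$. Approximating $B$ from outside by a rational polytope gives a rational polyhedron $P$ with $K\subseteq P\subseteq K+\varepsilon\B$. Fix $i$ and let $a$ generate the group $L_i\cap\Z^n$. The function $\langle a,\cdot\rangle$ takes no integer value on the convex set $P\cap\{f_i\ge1\}$. This set, possibly empty, therefore lies in $\{0<g<1\}$ for some $g\in\cA_\Z$. In other words, $P$ is disjoint from both rational polyhedra
$$\{f_i\ge1,\ g\le0\}\qquad\text{and}\qquad\{f_i\ge1,\ g\ge1\}.$$
By Farkas' lemma, each of them is disjoint from some rational halfspace containing $P$. Let $Q^i$ be the intersection of these two halfspaces. It is a $2$-relaxation of $K$, and it has no integer point with $f_i\ge1$. Consequently
$$\cT(K)\subseteq\bigcap_{i=1}^N(Q^i)_I\subseteq\bigcap_{i=1}^N\{f_i\le0\}=\cR_1(K)\subseteq\cT(K).$$
Finally, $\cR_1(K)\subseteq K$ by part 2 of Lemma~\ref{lem:R}, so $\cT(K)$ is bounded when $K$ is.
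\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:criterion}]
The sets $K$ and $B+C$ lie in the same rational halfspaces, so $\cT(K)=\cT(B+C)$. If $C$ is rational polyhedral, Theorem~\ref{thm:two} applies. Conversely, suppose $\cT(K)\ne\emptyset$. Its recession cone is the intersection of the cones $\rec(Q_I)=\rec(Q)$ over all $2$-relaxations $Q$ of $K$. This intersection is $C$, because a linear function is bounded above on $K$ exactly when it is nonpositive on $C_0$. So if $\cT(K)$ is a rational polyhedron, then so is $C$.
\end{proof}

\section{Proofs of Theorem~\ref{thm:k} and Corollary~\ref{cor:generic}}

For the projection closure, we show that finitely many projections of $K'$ already cut out a subset of $\cR_{k-1}(K)$, and that only finitely many can remove a point of $\cR_{k-1}(K)$.

\begin{proof}[Proof of Theorem~\ref{thm:k}, part 1]
Let $R:=\cR_{k-1}(K)$, and take $f_i$, $L_i$ and $\varepsilon$ from Lemma~\ref{lem:R}. Let $K'$ be as in the statement. It has the same recession cone $C$ as $K$, so $K'=B'+C$ with $B'$ compact and convex. For each $L\in\cL_k$, the set $(B'+\Pi)^L+L^\perp$ is a finite union of integer translates of $L^\perp$. By~\eqref{eq:periodic}, $K'[L]$ is therefore a rational polyhedron, and $K'[L]+C=K'[L]$.

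For each $i$, choose $L_i'\in\cL_k$ containing $L_i$ and the coefficient vector of $\bar f_i$. On $(K')^{L_i'}$ the function $f_i$ is integer valued and smaller than $1$. Hence $K'[L_i']\subseteq\{f_i\le0\}$, and $\bigcap_iK'[L_i']\subseteq R$.

It remains to show that $R\subseteq K'[L]$ for all but finitely many $L\in\cL_k$. Since $R+C=R\subseteq K$, the polyhedron $R$ is empty or is the sum of a polytope and $C$. It thus suffices to treat a single point $v\in R$.

Suppose $v\notin K'[M_i]$ for distinct $M_1,M_2,\ldots\in\cL_k$. By a diagonal argument, we may assume that each $a\in\Z^n$ lies in $M_i$ either for all large $i$ or for only finitely many $i$. Let $L$ be the span of the vectors of the first kind. Then $L\subseteq M_i$ for large $i$, so these vectors form exactly the set $L\cap\Z^n$. Moreover $\dim L\le k-1$, because the $M_i$ are distinct.

Let $\mu_i$ and $\mu$ be the Haar probability measures on the images of $M_i^\perp$ and $L^\perp$ in $\R^n/\Z^n$. Their Fourier transforms are the indicator functions of $M_i\cap\Z^n$ and $L\cap\Z^n$. These converge pointwise, so $\mu_i\to\mu$ weakly. An open set meeting the support of $\mu$ therefore meets the support of $\mu_i$ for all large $i$. Thus every point of $\Z^n+L^\perp$ is the limit of a sequence whose $i$-th term lies in $\Z^n+M_i^\perp$.

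Let $y\in K^L$. Choose a full-dimensional simplex in $y+L^\perp$ that has $y$ in its relative interior and lies in $y+\frac\delta2\B$. Approximate its vertices by points of $\Z^n+M_i^\perp$. For large $i$ these points lie in $\Z^n+L^\perp$, hence in the translate $y+L^\perp$. They also lie in $K'$, and their convex hull contains $y$. So $y\in K'[M_i]$ for all large $i$. By Lemma~\ref{lem:R}, $v$ is a convex combination of finitely many such points $y$. Hence $v\in K'[M_i]$ for large $i$, a contradiction.
\end{proof}

We turn to $\cH_k$. A limit of $k$-relaxations can be irrational, so we must consider real halfspaces as well.

\begin{definition}
A function $f\in\cA_\Z$ is a {\it $k$-cut for $K$} if $f\le0$ on $Q\cap\Z^n$ for some $k$-relaxation $Q$ of $K$. For $q=(q_1,\dots,q_k)\in\cA^k$, put $\Omega(q):=\{q_1<0,\dots,q_k<0\}$.
\end{definition}

Since each $Q_I$ is a rational polyhedron, the $k$-cuts for $K$ define $\cH_k(K)$. If finitely many of them suffice, then $\cH_k(K)$ is finitely generated.

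The first of the next three lemmas is familiar from the theory of maximal lattice-free sets~\cite{BCCZ}. The second is proved in Appendix~\ref{sec:rational}.

\begin{lemma}\label{lem:free}
Let $\Delta\subseteq\R^n$ be an open set without integer points, and let $E$ be a convex cone with $\Delta+E\subseteq\Delta$. If $U$ is the smallest lattice subspace containing $E$, then $\Delta\cap(\Z^n+U)=\emptyset$.
\end{lemma}

\begin{proof}
Otherwise Lemma~\ref{lem:kronecker} gives $z\in\Z^n$ and $e\in E$ with $z-e\in\Delta$. Then $z\in\Delta$.
\end{proof}

\begin{lemma}\label{lem:rational}
Let $q\in\cA^k$ and let $K\subseteq\Omega(q)$ be compact. If $f\in\cA_\Z$ satisfies $f\le0$ on $\Omega(q)\cap\Z^n$, then $f$ is a $k$-cut for $K$.
\end{lemma}

\begin{lemma}\label{lem:curve}
For every semialgebraic set $\Sigma\subseteq\R\times\R^d$ there is a finite set $D(\Sigma)\subseteq\R$ with the following property. If $(s,y)\in\Sigma$ and $s\notin D(\Sigma)$, then there is a $C^1$ curve $t\mapsto y_t$, defined near $0$, such that $y_0=y$ and $(s+t,y_t)\in\Sigma$.
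\end{lemma}

\begin{proof}
The set $\Sigma$ is a finite union of $C^1$ cells~\cite[Chapter 7]{vdD}. A cell in $\R$ is a point or an open interval. A cell in $\R^{j+1}$ lies over a cell in $\R^j$, and is either the graph of a $C^1$ function or the open band between two such functions, where $\pm\infty$ are allowed. Let $D(\Sigma)$ consist of the first coordinates of the cells on which the first coordinate is constant. If $s\notin D(\Sigma)$, the cell containing $(s,y)$ lies over an open interval. Lift the curve $t\mapsto s+t$ one coordinate at a time: follow the function in the case of a graph, and keep the new coordinate constant in the case of a band.
\end{proof}

Now fix $A$ and $b$ as in part 2 of Theorem~\ref{thm:k}. Write $P_s:=P(b+s\one)$ and $P_s^\circ:=\{x:Ax<b+s\one\}$. Given a lattice subspace $V\subseteq\cA$, a matrix $J\in\Z^{n\times n}$ and $\rho\in\N$, let $\Sigma(V,J,\rho)$ be the set of $(s,q,h)\in\R\times\cA^k\times V$ such that
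\begin{equation}\label{eq:type}
P_s^\circ\subseteq\Omega(q),\qquad Jx\in[-\rho,\rho]^n\setminus\Z^n\ \text{ for all }x\in\Omega(q)\text{ with }h(x)>0.
\end{equation}
The cube $[-\rho,\rho]^n$ contains finitely many integer points, so this set is semialgebraic by the Tarski-Seidenberg theorem.

\begin{definition}
A number $s\in\R$ is {\it generic} if
\begin{enumerate}
\item $s\ne\inf\{s':P_{s'}\ne\emptyset\}$,
\item $s\ne\sigma(f):=\sup\{s':f\text{ is a $k$-cut for }P_{s'}\}$ for every $f\in\cA_\Z$, and
\item $s\notin D(\Sigma(V,J,\rho))$ for all $V,J,\rho$.
\end{enumerate}
\end{definition}

All but countably many $s$ are generic. If $P_s=\emptyset$ there is nothing to prove. So fix a generic $s$ with $P_s\ne\emptyset$. By the first condition, $P_s^\circ\ne\emptyset$. Let $\cF$ be the set of $k$-cuts for $P_s$. Let $Y\supseteq P_s$ be an integral cube, which is an $\cF$-polyhedron, and equip $\cA$ with the norm $\|f\|:=\max_Y|f|$.

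The next lemma is the main step. It shows that, within $Y$, every inequality valid for the integer points of a real relaxation follows from finitely many $k$-cuts.

\begin{lemma}\label{lem:single}
Let $q\in\cA^k$ satisfy $P_s^\circ\subseteq\Omega(q)$, and put $S:=\Omega(q)\cap\Z^n$.
\begin{enumerate}
\item Every $f\in\cA_\Z$ with $f\le0$ on $S$ belongs to $\cF$.
\item If $h\in\cA$ satisfies $h\le0$ on $S$, then at least one of the following holds.
\begin{enumerate}
\item[(a)] $h=\sum_l\alpha_lg_l$ for finitely many $\alpha_l>0$ and $g_l\in\cF$ with $g_l\le0$ on $S$.
\item[(b)] There is $f\in\cF$ with $Y\cap\{f\le0\}\subseteq\{h<0\}$.
\end{enumerate}
\end{enumerate}
\end{lemma}

\begin{proof}
1. For every $s'<s$ we have $P_{s'}\subseteq\Omega(q)$, so $f$ is a $k$-cut for $P_{s'}$ by Lemma~\ref{lem:rational}. Thus $\sigma(f)\ge s$, and genericity gives $\sigma(f)>s$. Hence $f$ is a $k$-cut for a set containing $P_s$.

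2. Let $Q:=\{q_1\le0,\dots,q_k\le0\}$ and $E:=\{r\in\rec(Q):\bar h(r)\ge0\}$. Let $U\subseteq\R^n$ be the smallest lattice subspace containing $E$, and $V\subseteq\cA$ the smallest lattice subspace containing $h$. Form $J\in\Z^{n\times n}$ from a basis of $U^\perp\cap\Z^n$, taken as rows and padded with zero rows. Then $\ker J=U$, and $Jx\in\Z^n$ exactly when $x\in\Z^n+U$. The polyhedron $Q\cap\{h\ge-1\}$ is empty or has recession cone $E\subseteq\ker J$. So $J$ maps it into $[-\rho,\rho]^n$ for some $\rho\in\N$.

\medskip\noindent{\bf Case 1: $\bar h$ vanishes on $U$.} By the minimality of $V$, every function in $V$ is constant on the translates of $U$, and vanishes at every integer point where $h$ does. We claim that every $h'\in V$ close enough to $h$ is nonpositive on $S$.

The points of $S$ with $h\ge-1$ lie in finitely many translates of $U$. On each of these translates, either $h$ is a negative constant or all functions in $V$ vanish. This proves the claim for those points. The other points of $S$ lie in $Q\cap\{h\le-1\}$. If this polyhedron is nonempty, it is generated by finitely many points and rays. At the points, $h\le-1$. Each ray $r$ either satisfies $\bar h(r)<0$ or lies in $E\subseteq U$, in which case $\bar h'(r)=0$. So $h'\le0$ on the polyhedron when $h'$ is close to $h$, and the claim follows.

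Rational functions are dense in $V$, so $h$ is a positive combination of functions in $V\cap\cA_\Z$ that are nonpositive on $S$. They belong to $\cF$ by part 1, and (a) holds.

\medskip\noindent{\bf Case 2: $\bar h(w)=1$ for some $w\in U$.} Lemma~\ref{lem:free}, applied to $\Omega(q)\cap\{h>0\}$ and $E$, shows that $(s,q,h)\in\Sigma(V,J,\rho)$. By genericity there is a $C^1$ curve $(s+t,q^t,h_t)$ in $\Sigma(V,J,\rho)$ that passes through $(s,q,h)$ at $t=0$. Let $\dot h\in V$ be the derivative of $h_t$ at $0$.

Let $\kappa$ be the largest Euclidean norm of a row of $A$. Choose $\eta\in(0,1)$ and $\tau>0$ such that
$$4\eta\kappa|w|<1,\qquad \tau(\|\dot h\|+1)<1.$$
By Lemma~\ref{lem:kronecker}, there are arbitrarily large reals $M$ for which some $g\in\cA_\Z$ satisfies
\begin{equation}\label{eq:approx}
\|g-Mh-\tau\dot h\|<\eta\tau.
\end{equation}
Put $t:=\tau/M$, and take $M$ so large that $\|h_t-h-t\dot h\|\le\eta t$ and $\bar h_t(w)\ge\frac12$. Then $d:=g/M-h_t$ satisfies $\|d\|\le2\eta t$. Consider the affine map
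$$\Phi(x):=x+\frac{d(x)}{\bar h_t(w)}\,w.$$
It satisfies $h_t\circ\Phi=g/M$ and $J\Phi(x)=Jx$. For $x\in P_s$ we have $\kappa|\Phi(x)-x|\le4\eta\kappa|w|t<t$, and hence $\Phi(x)\in P_{s+t}^\circ\subseteq\Omega(q^t)$. Therefore
$$P_s\subseteq\Omega':=\Phi^{-1}(\Omega(q^t))=\Omega(q^t_1\circ\Phi,\dots,q^t_k\circ\Phi).$$

Let $z\in\Omega'\cap\Z^n$. For small $\lambda>0$, the point $\Phi(z)+\lambda w$ lies in the open set $\Omega(q^t)$, and $J$ maps it to $Jz\in\Z^n$. By~\eqref{eq:type}, $h_t(\Phi(z)+\lambda w)\le0$. Hence $g(z)=Mh_t(\Phi(z))<0$, and so $g(z)\le-1$. Lemma~\ref{lem:rational} now shows that $f:=g+1$ belongs to $\cF$. By~\eqref{eq:approx},
$$f\ge Mh+1-\tau(\|\dot h\|+\eta)>Mh\qquad\text{on }Y,$$
which gives (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:k}, part 2]
Keep $s$, $\cF$ and $Y$ as above. It suffices to show that $\cF$ contains no bad sequence. Suppose $(f_i)$ is one. Since a polytope has finitely many vertices, this sequence and each of its subsequences have the following property.
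\begin{equation}\label{eq:principle}
\text{Every $\cF$-polyhedron in $Y$ contains a point $x$ with $f_i(x)>0$ for infinitely many $i$.}
\end{equation}

Let $\{q_{1,i}\le0,\dots,q_{k,i}\le0\}$ be a $k$-relaxation of $P_s$ that yields $f_i$, scaled so that $\|q_{l,i}\|=1$. Pass to a subsequence with $q_{l,i}\to q_l$ for each $l$. Each $q_l$ is nonzero and is nonpositive on $P_s$, so it is negative on the open set $P_s^\circ$. Thus Lemma~\ref{lem:single} applies to $q=(q_1,\dots,q_k)$. Put $S:=\Omega(q)\cap\Z^n$ and $Q:=\{q_1\le0,\dots,q_k\le0\}$. Every $z\in S$ lies in the $i$-th relaxation for large $i$, so
\begin{equation}\label{eq:eventually}
\text{for each }z\in S,\qquad f_i(z)\le0\ \text{ for all large }i.
\end{equation}

Consider all choices of a subsequence, an $\cF$-polyhedron $R\subseteq Y$, a function $g\in\cA_\Z$ and an affine subspace $W$ such that:
\begin{enumerate}
\item[(i)] $g\le0$ on $R\cup S$, and every point of $R\cup S$ with $g=0$ lies in $W$;
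\item[(ii)] if $x\in R$ and $g(x)<0$, then $f_i(x)<0$ for all large $i$.
\end{enumerate}
One choice is $R=Y$, $g=0$, $W=\R^n$. Take a choice with $\dim W$ minimal.

Some $z_0\in S$ has $g(z_0)=0$. Otherwise $g+1\in\cF$ by part 1 of Lemma~\ref{lem:single}, and $R\cap\{g+1\le0\}$ violates~\eqref{eq:principle}. Also, only finitely many $f_i$ vanish identically on $W$, since along a subsequence of such functions $R$ would violate~\eqref{eq:principle}. We may therefore assume that $f_i|_W/\|f_i\|_W$ converges to $h|_W\ne0$ for some $h\in\cA$. By~\eqref{eq:eventually} and (i), $h\le0$ on $S\cap\{g=0\}$.

\medskip\noindent{\bf Claim:} There is $\nu\in\R$ such that $h+\nu g\le0$ on $S$.

\smallskip
We first show that $h$ is bounded above on $Q\cap\{g=0\}$. If not, some $r\in\rec(Q)$ has $\bar g(r)=0$ and $\bar h(r)>0$. Lemma~\ref{lem:kronecker} gives integer vectors $u$ arbitrarily close to $Mr$, with $M$ arbitrarily large. For suitable such $u$ we have $z_0+u\in S$, because $\Omega(q)$ is open and is stable under adding $Mr$. The integer $\bar g(u)$ is close to $0$, so it equals $0$. But $h(z_0+u)>0$, a contradiction. Linear programming duality now gives $\nu_0\in\R$ and $c\ge0$ with $h+\nu_0g\le c$ on $Q$. Every point of $S$ has $g=0$ or $g\le-1$, so $\nu:=\nu_0+c$ proves the claim.

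\medskip
Apply part 2 of Lemma~\ref{lem:single} to $h+\nu g$. Observe that, by (i), (ii) and the definition of $h$,
\begin{equation}\label{eq:negative}
\text{if $x\in R$ has $g(x)<0$ or $(h+\nu g)(x)<0$, then $f_i(x)<0$ for all large $i$.}
\end{equation}
In alternative (b), this shows that $R\cap\{f\le0\}$ violates~\eqref{eq:principle}. So (a) holds, and $h+\nu g=\sum_l\alpha_lg_l$. Put
$$R':=R\cap\bigcap_l\{g_l\le0\},\qquad g':=g+\sum_lg_l,\qquad W':=W\cap\{h=0\}.$$
On $R'\cup S$, the functions $g$ and $g_l$ are all nonpositive. At a point of this set with $g'=0$ they all vanish, so the point lies in $W'$. At a point of $R'$ with $g'<0$ we have $g<0$ or $h+\nu g<0$, so~\eqref{eq:negative} applies. Thus $R'$, $g'$ and $W'$ satisfy (i) and (ii). Since $h|_W\ne0$, we have $\dim W'<\dim W$, a contradiction.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:generic}]
We first note that finite generation of $\cH_k(K)$ persists under small enlargements of $K$. Write the finitely many relaxations that generate it using inequalities $q\le0$ with $q\in\cA_\Z$. Replacing each by $q\le\frac12$ does not change their integer hulls. Since $\cH_k$ is monotone, there is $\varepsilon>0$ such that
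\begin{equation}\label{eq:stable}
\cH_k(K')=\cH_k(K)\qquad\text{whenever }K\subseteq K'\subseteq K+\varepsilon\B.
\end{equation}

1. We treat the two closures separately and take the union of the two exceptional sets. Let $O$ be the interior of the set of $b$ for which the closure of $P(b)$ is a rational polyhedron, and let $Z:=\R^m\setminus O$. Call $b$ {\it good} if $\{b':b<b'<b+\eta\one\}\subseteq O$ for some $\eta>0$.

If $P(b)=\emptyset$, then $P(b')=\emptyset$ for $b'$ near $b$, so $b$ is good. Suppose $P(b)\ne\emptyset$ and $b'>b$. Then $P(b)+\delta\B\subseteq P(b')$ for some $\delta>0$. Hoffman's bound~\cite{hoffman} gives $P(b')\subseteq P(b)+c|b'-b|\B$, with $c$ depending only on $A$. For $\cP_k$, part 1 of Theorem~\ref{thm:k} therefore shows that every $b$ is good. For $\cH_k$, part 2 and~\eqref{eq:stable} show that on each line parallel to $\one$, all but countably many points are good.

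On such a line, a good point of $Z$ is the left endpoint of an open interval that misses $Z$. These intervals are pairwise disjoint, so there are countably many of them. Hence the closed set $Z$ meets each line parallel to $\one$ in a countable set. It has measure zero by Fubini's theorem.

2. Let $K$ be nonempty, compact and convex, and let $\varepsilon>0$. The compact convex sets $K'$ with $K\subseteq\intt(K')$ and $K'\subseteq\intt(K+\varepsilon\B)$ form an open family that has $K$ in its closure. For small $\varepsilon$, $\cP_k$ is a rational polytope throughout this family, by part 1 of Theorem~\ref{thm:k}. By~\eqref{eq:stable}, the same holds for $\cH_k$ when $\cH_k(K)$ is finitely generated. Such sets $K$ are dense, by part 2 of Theorem~\ref{thm:k} and the density of polytopes. Each closure is thus a rational polytope on an open dense set, and we intersect the two sets.
\end{proof}

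\section{Examples showing that a rational recession cone is not enough}

The hypothesis of Theorem~\ref{thm:two} cannot be weakened to the assumption that $K$ is closed and convex with a rational polyhedral recession cone. In both examples below, $K$ is an intersection of rational halfplanes, so $\cT(K)\subseteq K$.

\begin{example}
Let $K=\{x\in\R^2:x_2\ge x_1^2\}$, whose recession cone is a vertical ray. On every polyhedron contained in $K$, the coordinate $x_1$ is bounded. But $\cT(K)$ contains $(t,t^2)$ for all $t\in\Z$, so it is not a polyhedron.
\end{example}

\begin{example}
Let $K=\{x\in\R^2_+:x_1x_2\ge2\}$, a set used in~\cite{zhu} for the CG closure. Its recession cone is $\R^2_+$ and its integer hull is a polyhedron. A closed halfplane containing $K$ has the form $a_1x_1+a_2x_2\ge\beta$ with $a_1,a_2\ge0$, where $\beta\le0$ if $a_1=0$. It therefore contains $(t,0)$ for all large $t$. So any finite intersection of integer hulls of $2$-relaxations contains a point $(t,0)\notin K$. Hence $\cT(K)$ is not finitely generated.
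\end{example}

\section{Future directions}

Theorem~\ref{thm:k} is stronger for $\cP_k$ than for $\cH_k$ in two respects. For $\cP_k$ it covers every sufficiently small enlargement, and it covers unbounded sets. Our argument for $\cH_k$ tilts the halfspaces of a relaxation, and a tilted halfspace may fail to contain an unbounded set.

\begin{question}
Does part 1 of Theorem~\ref{thm:k} hold for $\cH_k$ when $K$ is compact?
\end{question}

\begin{question}
Can the assumption $P(0)=\{0\}$ be removed from Corollary~\ref{cor:generic}?
\end{question}

The proofs rely on compactness. They give no bound on the number of relaxations needed, on their coefficients, or on $\varepsilon$. Such bounds would be of interest for sets with finite descriptions, such as rational ellipsoids.

\begin{thebibliography}{99}\small
\bibitem{ACL} K. Andersen, G. Cornu\'ejols and Y. Li. Split closure and intersection cuts. {\it Math. Program.} 102, 2005.
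\bibitem{averkov} G. Averkov. On finitely generated closures in the theory of cutting planes. {\it Discrete Optim.} 9, 2012.
\bibitem{BCCZ} A. Basu, M. Conforti, G. Cornu\'ejols and G. Zambelli. Maximal lattice-free convex sets in linear subspaces. {\it Math. Oper. Res.} 35, 2010.
\bibitem{BCDJ} A. Basu, M. Conforti, M. Di Summa and H. Jiang. Split cuts in the plane. {\it SIAM J. Optim.} 31, 2021.
\bibitem{BJ} A. Basu and H. Jiang. Two-halfspace closure. {\it Math. Program.} 197, 2023. Numbering as in arXiv:2006.11587.
\bibitem{BP} G. Braun and S. Pokutta. A short proof for the polyhedrality of the Chv\'atal-Gomory closure of a compact convex set. {\it Oper. Res. Lett.} 42, 2014.
\bibitem{chvatal} V. Chv\'atal. Edmonds polytopes and a hierarchy of combinatorial problems. {\it Discrete Math.} 4, 1973.
\bibitem{CKS} W. Cook, R. Kannan and A. Schrijver. Chv\'atal closures for mixed integer programming problems. {\it Math. Program.} 47, 1990.
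\bibitem{DDVsplit} D. Dadush, S. S. Dey and J. P. Vielma. The split closure of a strictly convex body. {\it Oper. Res. Lett.} 39, 2011.
\bibitem{DDV} D. Dadush, S. S. Dey and J. P. Vielma. On the Chv\'atal-Gomory closure of a compact convex set. {\it Math. Program.} 145, 2014.
\bibitem{DGM} S. Dash, O. G\"unl\"uk and D. A. Mor\'an R. Lattice closures of polyhedra. {\it Math. Program.} 181, 2020.
\bibitem{DP} S. S. Dey and S. Pokutta. Design and verify: a new scheme for generating cutting-planes. {\it Math. Program.} 145, 2014.
\bibitem{vdD} L. van den Dries. {\it Tame Topology and O-minimal Structures}. Cambridge University Press, 1998.
\bibitem{DS} J. Dunkel and A. S. Schulz. The Gomory-Chv\'atal closure of a nonrational polytope is a rational polytope. {\it Math. Oper. Res.} 38, 2013.
\bibitem{FT} A. Frank and \'E. Tardos. An application of simultaneous Diophantine approximation in combinatorial optimization. {\it Combinatorica} 7, 1987.
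\bibitem{hoffman} A. J. Hoffman. On approximate solutions of systems of linear inequalities. {\it J. Res. Nat. Bur. Standards} 49, 1952.
\bibitem{keller} W. Keller. {\it Tightening the Chv\'atal and split operator via low-codimensional lineality spaces}. PhD thesis, Otto-von-Guericke-Universit\"at Magdeburg, 2019.
\bibitem{schrijver80} A. Schrijver. On cutting planes. {\it Ann. Discrete Math.} 9, 1980.
\bibitem{schrijver86} A. Schrijver. {\it Theory of Linear and Integer Programming}. Wiley, 1986.
\bibitem{zhu} H. Zhu. On the polyhedrality of the Chv\'atal-Gomory closure. arXiv:2106.00295, 2021.
\end{thebibliography}

\appendix

\section{Integer hulls of two halfspaces}

The following lemma restates a planar observation from~\cite{BCDJ} and~\cite[Theorem A.3]{BJ} in the form we need.

\begin{lemma}\label{lem:planar}
If $Q$ is a nonempty intersection of two rational halfspaces, then $\cR_1(Q)\subseteq Q_I$.
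\end{lemma}

\begin{proof}
If the two normals are linearly dependent, then $Q=\{x:\alpha\le\langle a,x\rangle\le\beta\}$ for a primitive integer vector $a$ and possibly infinite bounds. In this case $Q_I=\{x:\lceil\alpha\rceil\le\langle a,x\rangle\le\lfloor\beta\rfloor\}$ is an $\cF_0(Q)$-polyhedron.

Otherwise, after a unimodular transformation, $Q=Q'\times\R^{n-2}$, where $Q'$ is a translated simplicial cone in $\R^2$. Then $Q_I=Q'_I\times\R^{n-2}$, and $Q'_I$ is two-dimensional. Take a facet of $Q'_I$, and choose affine lattice coordinates in which it is defined by $y_2\le0$. The facet contains two consecutive integer points. The set $Q'\cap\{y_2=1\}$ is a possibly empty interval without integer points. After an integral translation and shear, we may assume that
$$(0,0),(1,0)\in Q',\qquad Q'\cap\{y_2=1\}\subseteq\{0<y_1<1\}.$$
Let $y\in Q'$ with $y_2\ge1$. The segments from $(0,0)$ and $(1,0)$ to $y$ meet the line of height $1$ inside $Q'$. This gives $y_1/y_2>0$ and $1+(y_1-1)/y_2<1$, that is, $0<y_1<1$. So $y_2<1$ at every point of $Q$ with $y_1\in\Z$. The linear part of $y_2$ is nonpositive on $\rec(Q_I)=\rec(Q)$. Hence $y_2\in\cF_1(Q)$.
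\end{proof}

\section{Replacing real halfspaces by rational ones}\label{sec:rational}

\begin{proof}[Proof of Lemma~\ref{lem:rational}]
Choose $\eta>0$ such that $p_l:=q_l+\eta$ is negative on $K$ for $l=1,\dots,k$. Put $p_0:=1-f$ and
$$G:=\{p_0\le0,\ p_1\le0,\ \dots,\ p_k\le0\}.$$
If $G=\emptyset$, then $f<1$ on $K$. By compactness, $K\subseteq\{f\le\beta\}$ for a rational $\beta<1$, and this halfspace shows that $f$ is a $k$-cut. So assume $G\ne\emptyset$. Let $E:=\rec(G)$, let $T$ be the linear span of $E$, and let $U$ be the smallest lattice subspace containing $E$. Lemma~\ref{lem:free}, applied to the set $\Omega(q)\cap\{f>0\}\supseteq G$, shows that $G$ misses $\Z^n+U$.

Let $I$ be the set of $l\in\{0,\dots,k\}$ for which $\bar p_l$ vanishes on $E$, and put $G':=\{p_l\le0:l\in I\}$. Choose $r\in E$ with $\bar p_l(r)<0$ for all $l\notin I$. Adding a large multiple of $r$ moves any point of $G'$ into $G$, and any vector of $\rec(G')$ into $E$. It follows that $G'$ misses $\Z^n+U$ and that $\rec(G')=T$.

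Fix a lattice subspace $N$ complementary to $T$. Then $G'\cap N$ is a nonempty polytope that misses the closed set $\Z^n+U$. It still misses this set when the functions $p_l|_N$, $l\in I$, are perturbed slightly. Indeed, a sequence of counterexamples would yield in the limit either a point of $G'\cap N\cap(\Z^n+U)$ or a nonzero recession direction of $G'\cap N$.

Rational vectors are dense in $U$. So there are lattice subspaces $\tilde T\subseteq U$ of the same dimension as $T$ and arbitrarily close to $T$, and these are complementary to $N$. For $l\in I\setminus\{0\}$, let $\tilde p_l$ be the affine function that is constant on the translates of $\tilde T$ and agrees on $N$ with a rational approximation of $p_l|_N$. It has rational coefficients. Since $p_l$ is constant on the translates of $T$, we can make $\tilde p_l$ as close to $p_l$ as we wish. In particular, we may assume $\tilde p_l<0$ on $K$. If $0\in I$, put $\tilde p_0:=p_0$. In this case the lattice subspace $\ker\bar f$ contains $E$, hence $U$, so $\tilde p_0$ is also constant on the translates of $\tilde T$.

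The polyhedron $\tilde G:=\{\tilde p_l\le0:l\in I\}$ equals $(\tilde G\cap N)+\tilde T$. For sufficiently good approximations, $\tilde G\cap N$ misses $\Z^n+U$. Since $\tilde T\subseteq U$, it follows that $\tilde G$ has no integer point. Now
$$Q:=\{\tilde p_l\le0:l\in I\setminus\{0\}\}$$
is a $k$-relaxation of $K$, and an integer point of $Q$ with $f\ge1$ would lie in $\tilde G$. Hence $f\le0$ on $Q\cap\Z^n$.
\end{proof}

\end{document}
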